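# A Short Convergence Proof for Q-learning of Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given for the theorem of Luo, Liu and Huang that policy iteration based Q-learning (PIQL) and value iteration based Q-learning (VIQL) converge monotonically to the optimum for nonlinear continuous-time systems. Away from the origin, every time interval costs at least a fixed amount $\delta$. One induction then shows that the $i$th iterate is accurate wherever the optimal cost is below $i\delta$. This argument uses no optimality equation, uniqueness theorem or stability estimate. It covers both algorithms and gives uniform convergence with an explicit iteration count. Convergence of the policies follows by compactness. An action may be a constant or a signal, provided that policy evaluation and policy improvement use the same kind. A scalar example shows that the theorem is false without this proviso.

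**Index Terms:** Q-learning; optimal control; policy iteration; value iteration; uniform convergence.

## I. Introduction

Q-learning [1] computes an optimal policy by iterating on a function of the state and the action. Luo, Liu and Huang [2] carried it over to nonlinear continuous-time systems by letting each action last for a time $\Delta t$. Their main result [2, Theorem 3] states that the Q-functions of PIQL decrease to the optimal Q-function and that the policies converge to the optimal policy. Its counterpart for VIQL is [2, Theorem 4]. Their argument identifies policy improvement with minimization of a Hamiltonian, proves stability with a Lyapunov function, passes to the limit in the Hamilton-Jacobi-Bellman equation (HJBE), and invokes uniqueness of its solution. The identification fails for fixed $\Delta t$ (see Section V), and the convergence of gradients needed for the limit is not established.

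The closest rigorous proofs are written for discrete-time systems, and they follow two routes. Bertsekas [3] and Heydari [4] show that the limit of policy iteration solves Bellman's equation, and prove separately that this equation has only one solution in a suitable class. Value iteration from a stabilizing policy is treated in [5]. Granzotto *et al.* [6] bound the $i$th error by the initial error at the $i$th point of an optimal trajectory, and obtain uniform convergence from a stability estimate for that trajectory. These works allow some costs and target sets that are not considered here.

In this paper, both routes are replaced by the induction (9) below. It does not involve a limit function, Bellman's equation, an optimal trajectory, or the long-run behavior of any trajectory.

The ingredients have precedents. Policy improvement is due to Howard [7], and inequality (7) appears in [3, Eq. (19)]. Charging a fixed cost to each step outside a neighborhood of the origin is a device of model predictive control, used by Limon *et al.* [8] to estimate domains of attraction. The induction resembles the one for the Bellman-Ford algorithm [9]. The compactness and verification arguments for the policies are classical. The contribution is to use the fixed cost directly in an induction on the iteration index.

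Section II describes the problem. Sections III and IV prove convergence of PIQL and VIQL, Section V gives the counterexample, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $h\triangleq\Delta t>0$ is fixed. Inequalities between functions hold pointwise. A function is in $C^1(\mathcal X)$ if it is continuously differentiable near $\mathcal X$.

## II. Problem Description

The system and the cost are

$$\dot x=f(x,u),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$

$$\int_0^\infty \mathcal R(x(t),u(t))\,dt,\qquad \mathcal R(x,u)\triangleq S(x)+W(u). \tag{2}$$

The sets $\mathcal X$ and $\mathcal U$ are compact and contain the origin, $f$ is Lipschitz with $f(0,0)=0$, and $S$ and $W$ are continuous and positive definite. Let $F>0$ be a bound for $\|f\|$.

For each $x\in\mathcal X$, let $\mathcal A(x)$ be any nonempty set of measurable signals $\mu:[0,h]\to\mathcal U$ under which the solution starting at $x$ stays in $\mathcal X$. Its elements are called *actions*. The two main choices are:

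- *held actions*: all constant signals of this kind, regarded as points of $\mathcal U$;
- *free actions*: all measurable signals of this kind.

For $\mu\in\mathcal A(x)$, let $x'$ be the state reached at time $h$, and let $\pi(x,\mu)\ge0$ be the integral of $\mathcal R$ over $[0,h]$.

An *input* from $x=x_0$ is a sequence $w=(\mu_0,\mu_1,\dots)$ in which $\mu_k\in\mathcal A(x_k)$ leads from $x_k$ to $x_{k+1}$. Its cost (2) and the optimal cost are

$$J(x,w)=\sum_{k\ge0}\pi(x_k,\mu_k),\qquad V^*(x)\triangleq\inf_w J(x,w). \tag{3}$$

A *policy* $u$ selects an action $u(x)\in\mathcal A(x)$ at every state. It thus generates an input from $x$, whose cost is denoted by $V_u(x)\ge V^*(x)$. The Q-functions are

$$Q_u(x,\mu)\triangleq\pi(x,\mu)+V_u(x'),\qquad Q^*(x,\mu)\triangleq\pi(x,\mu)+V^*(x'). \tag{4}$$

By definition, $Q^*(x,\mu)$ is the infimum of $J(x,w)$ over the inputs that begin with $\mu$, and

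$$Q_u(x,u(x))=V_u(x). \tag{5}$$

A *feedback law* is a continuous map $\kappa:\mathcal X\to\mathcal U$ whose closed loop has exactly one solution $y:[0,\infty)\to\mathcal X$ from each $x$. If the signals $\kappa(y(\cdot))|_{[0,h]}$ are actions, as they always are for free actions, then $\kappa$ defines a policy with the same trajectories and the same cost.

**Remark 1.** In [2], $\mu$ is a point of $\mathcal U$ in the statements and a signal $\mu(\tau)$ in the proofs. Both meanings are covered here. With free actions, $V^*$ is the exact continuous-time optimum. With held actions, it is the sampled-data optimum. In either case a policy executes the action that it selects. The proof in [2] relies on the same convention when it evaluates $\min_\mu Q^{(i)}$ by following $u^{(i+1)}$ for one interval. $\square$

## III. Policy Iteration Based Q-learning

This section states the PIQL algorithm and proves its convergence. Only the following property of the initial policy is needed.

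**Definition 1** (Admissible policy). A policy $u$ is *admissible* if $V_u$ is bounded, $V_u(0)=0$, and $V_u$ is continuous at the origin. $\square$

The admissible policies of [2] have this property, since their costs are taken there to be in $C^1(\mathcal X)$ and to vanish at the origin.

### A. Policy Iteration Based Q-learning

**Algorithm 1** (PIQL [2]).

- *Step 1:* Choose an admissible policy $u^{(0)}$ and set $i=0$.
- *Step 2* (**Policy evaluation**): Compute $Q^{(i)}\triangleq Q_{u^{(i)}}$.
- *Step 3* (**Policy improvement**): For each $x$, choose $u^{(i+1)}(x)\in\arg\min_{\mu\in\mathcal A(x)}Q^{(i)}(x,\mu)$.
- *Step 4:* Increase $i$ by one and return to Step 2. $\square$

As in [2], the results concern sequences generated by the algorithm, so the minima are understood to be attained. Ties may be broken arbitrarily. With $V^{(i)}\triangleq V_{u^{(i)}}$, definition (4) reads

$$Q^{(i)}(x,\mu)=\pi(x,\mu)+V^{(i)}(x'). \tag{6}$$

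### B. Theoretical Analysis

We begin with the usual improvement step, in a form that serves both algorithms.

**Theorem 1.** *Let $V\ge0$ and $Q(x,\mu)=\pi(x,\mu)+V(x')$. Suppose that $\overline V(x)\triangleq\min_\mu Q(x,\mu)$ is attained at $u(x)$ for every $x$, and that $\overline V\le V$. Then $V_u\le\overline V$.*

**Proof.** Along the input generated by $u$,

$$\overline V(x_k)=\pi(x_k,\mu_k)+V(x_{k+1})\ge\pi(x_k,\mu_k)+\overline V(x_{k+1}).$$

Since $\overline V\ge0$, iterating shows that every partial sum of $V_u(x_0)$ is at most $\overline V(x_0)$. $\square$

**Theorem 2.** *Let $\{Q^{(i)}\}$ be generated by Algorithm 1. Then, for $x\in\mathcal X$ and $\mu\in\mathcal A(x)$:*

1. $Q^{(i)}(x,\mu)\ge Q^{(i+1)}(x,\mu)\ge Q^*(x,\mu)$;
2. $Q^{(i)}\to Q^*$ *and* $V_{u^{(i)}}\to V^*$ *uniformly as* $i\to\infty$.

**Proof.** 1) By (5), $\min_\mu Q^{(i)}(x,\mu)\le V^{(i)}(x)$. Theorem 1 therefore gives

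$$V^*(x)\le V^{(i+1)}(x)\le\min_\mu\big[\pi(x,\mu)+V^{(i)}(x')\big]\le V^{(i)}(x). \tag{7}$$

Part 1) follows from (4), (6) and (7).

2) Fix $\varepsilon>0$. Choose $r>0$ such that $V^{(0)}(x)\le\varepsilon$ for $\|x\|\le2r$, and $s>0$ such that $S(x)\ge s$ for all $x\in\mathcal X$ with $\|x\|\ge r$. A trajectory starting at norm greater than $2r$ keeps norm at least $r$ for a time $r/F$. Hence, with $\delta\triangleq s\min\{h,r/F\}$,

$$V^{(0)}(x)>\varepsilon\quad\Longrightarrow\quad\pi(x,\mu)\ge\delta\ \text{ for all }\mu\in\mathcal A(x). \tag{8}$$

We claim that, for every state $x$ and every input $w$ from $x$,

$$J(x,w)<i\delta\quad\Longrightarrow\quad V^{(i)}(x)\le J(x,w)+\varepsilon. \tag{9}$$

For $i=0$ there is nothing to prove. Assume (9) for $i$, and let $J(x,w)<(i+1)\delta$. If $V^{(0)}(x)\le\varepsilon$, then $V^{(i+1)}(x)\le\varepsilon$ by (7). Otherwise, the first action $\mu$ of $w$ costs at least $\delta$, so the remainder $w'$ of $w$ satisfies $J(x',w')<i\delta$. By (7) and the induction hypothesis,

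$$V^{(i+1)}(x)\le\pi(x,\mu)+V^{(i)}(x')\le\pi(x,\mu)+J(x',w')+\varepsilon=J(x,w)+\varepsilon.$$

This proves (9). Taking the infimum over $w$ gives $V^{(i)}(x)\le V^*(x)+\varepsilon$ wherever $V^*(x)<i\delta$. Since $V^*\le V^{(0)}$, it follows from (4) and (6) that

$$0\le V^{(i)}-V^*\le\varepsilon,\qquad 0\le Q^{(i)}-Q^*\le\varepsilon\qquad\text{for all } i>\frac{\sup_{\mathcal X}V^{(0)}}{\delta}. \tag{10}$$

This proves part 2). $\square$

**Remark 2.** Stability was not used, but it follows from the same estimate. By (7), every $u^{(i)}$ is admissible. For any $r>0$, with $\delta$ as above, each time $t$ at which $\|x(t)\|>2r$ is followed by a cost of at least $\delta$ on $[t,t+h]$. Thus every trajectory of $u^{(i)}$ tends to the origin, and it stays in the ball of radius $2r$ if $V^{(0)}(x(0))<\delta$. $\square$

It remains to treat the policies. The assertion $u^{(i)}(x)\to u^*(x)$ presupposes a single optimal action. In [2], $u^*$ is described as the minimizer of $Q^*$ [2, Eq. (13)], and as the feedback law that minimizes the Hamiltonian in the HJBE [2, Eqs. (7), (8)]. The two parts of the next theorem use these two descriptions.

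**Theorem 3.** *Let $\{u^{(i)}\}$ be admissible policies with $V_{u^{(i)}}\to V^*$, and fix $x\in\mathcal X$.*

1. *For held actions, every cluster point of $\{u^{(i)}(x)\}$ minimizes $Q^*(x,\cdot)$. In particular, if $u^*(x)$ is the only minimizer, then $u^{(i)}(x)\to u^*(x)$ in $\mathbb R^m$.*

2. *For any choice of actions, let $u^*$ be a policy given by a feedback law $\kappa^*$. Suppose that $V_{u^*}\in C^1(\mathcal X)$, that $V_{u^*}(0)=0$, and that*
$$H(y,a)\triangleq[\nabla V_{u^*}(y)]^Tf(y,a)+\mathcal R(y,a)$$
*is nonnegative on $\mathcal X\times\mathcal U$ and vanishes exactly when $a=\kappa^*(y)$. Then $V_{u^*}=V^*$, and $u^{(i)}(x)\to u^*(x)$ in $L^1[0,h]$. If the signals $u^{(i)}(x)$ are equicontinuous, the convergence is uniform on $[0,h]$, and in particular $u^{(i)}(x)(0)\to\kappa^*(x)$.*

**Proof.** 1) Let $\mu$ be a cluster point, and let $w_i$ be the input generated by $u^{(i)}$ from $x$. Since $\mathcal U^{\mathbb N}$ is compact, a subsequence of $\{w_i\}$ converges termwise to a sequence $w$ beginning with $\mu$. By Gronwall's inequality, the trajectories converge uniformly on bounded intervals. As $\mathcal X$ is closed, $w$ is an input from $x$, and each term of the sum in (3) converges. Fatou's lemma gives, for every $\nu\in\mathcal A(x)$,

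$$Q^*(x,\mu)\le J(x,w)\le\lim_i V_{u^{(i)}}(x)=V^*(x)\le Q^*(x,\nu).$$

Finally, a sequence in the compact set $\mathcal U$ with only one cluster point converges.

2) Let $w$ be an input of finite cost, with state $y(t)$ and control $a(t)$. Since $S(y(t))$ is integrable, $y(T_j)\to0$ for some $T_j\to\infty$. Integrating $H$ over $[0,T_j]$ and letting $j\to\infty$ yields

$$J(x,w)-V_{u^*}(x)=\int_0^\infty H(y(t),a(t))\,dt\ge0. \tag{11}$$

This holds for every initial state, so $V_{u^*}=V^*$.

By compactness, for each $\eta>0$ there is $C_\eta$ such that $\|a-\kappa^*(y)\|\le\eta+C_\eta H(y,a)$ on $\mathcal X\times\mathcal U$. Let $y_i$ be the trajectory from $x$ under $a_i\triangleq u^{(i)}(x)$. By (11),

$$\int_0^h\|a_i(t)-\kappa^*(y_i(t))\|\,dt\le\eta h+C_\eta\big[V_{u^{(i)}}(x)-V^*(x)\big].$$

Since $\eta$ is arbitrary, the left side tends to zero. As $f$ is Lipschitz, every uniform cluster point of $\{y_i\}$ solves $\dot y=f(y,\kappa^*(y))$, and so equals the closed-loop solution $y^*$ from $x$. The $y_i$ are $F$-Lipschitz, so $y_i\to y^*$ uniformly by the Arzelà-Ascoli theorem. Hence $a_i\to\kappa^*(y^*)=u^*(x)$ in $L^1[0,h]$. If the $a_i$ are equicontinuous, the same theorem makes this convergence uniform. $\square$

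Theorems 2 and 3 together give all the conclusions of [2, Theorem 3], for either meaning of an action.

**Remark 3.** A minimizing free action can be changed on a null set, so its value at a single instant need not converge. Convergence of these values can be secured without changing the optimum. Suppose that $u^{(0)}$ is given by a feedback law. Feedback laws are uniformly continuous and $\|f\|\le F$, so all the signals $u^{(0)}(x)$ and $u^*(x)$ share a modulus of continuity. Let $\mathcal A(x)$ consist of the free actions with this modulus. It contains the held actions, $Q^*$ is still the continuous-time optimal Q-function by (11), and $u^{(i)}(x)(0)\to\kappa^*(x)$ for every $x$. $\square$

## IV. Value Iteration Based Q-learning

The same proof applies when each policy is evaluated over one interval only.

**Algorithm 2** (VIQL [2]).

- *Step 1:* Choose $Q^{(0)}\ge0$ and set $i=0$.
- *Step 2* (**Policy improvement**): For each $x$, choose $u^{(i+1)}(x)\in\arg\min_{\mu\in\mathcal A(x)}Q^{(i)}(x,\mu)$.
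- *Step 3* (**Policy evaluation**): Set $Q^{(i+1)}(x,\mu)\triangleq\pi(x,\mu)+Q^{(i)}(x',u^{(i+1)}(x'))$.
- *Step 4:* Increase $i$ by one and return to Step 2. $\square$

**Theorem 4.** *Let $Q^{(0)}=Q_v$ for an admissible policy $v$. Then the sequences generated by Algorithm 2 satisfy both parts of Theorem 2, and Theorem 3 applies to their policies.*

**Proof.** Put $V^{(0)}\triangleq V_v$ and $V^{(i+1)}(x)\triangleq\min_\mu Q^{(i)}(x,\mu)$, so that (6) holds. By (5), $V^{(1)}\le V^{(0)}$. If $V^{(i+1)}\le V^{(i)}$, then $Q^{(i+1)}\le Q^{(i)}$ by (6), and hence $V^{(i+2)}\le V^{(i+1)}$. The sequence is therefore nonincreasing, and Theorem 1 gives

$$V^*\le V_{u^{(i+1)}}\le V^{(i+1)}. \tag{12}$$

Thus (7) holds. Part 1) of Theorem 2 and estimate (10) were derived from (6), (7) and the properties of $V^{(0)}$ alone, so they hold here too. By (10) and (12), the policies are admissible and $V_{u^{(i)}}\to V^*$ uniformly. $\square$

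## V. Q-learning for LQR Problem

One could also read [2] in a mixed way: minimize the Q-function over constants $\mu\in\mathcal U$, but evaluate the minimizer as a continuously updated feedback law. A linear quadratic regulator (LQR) problem shows that no proof is possible under this reading.

**Theorem 5.** *For any $h>0$, let*

$$\dot x=u,\qquad\mathcal R(x,u)=x^2+u^2,\qquad\mathcal X=[-1,1],\qquad\mathcal U=[-b,b],$$

*where $b=1+2/h$. Start the mixed form of PIQL from the optimal feedback law. Then $\{Q^{(i)}\}$ is not nonincreasing, and neither the Q-functions nor the feedback laws converge to the optimal ones.*

**Proof.** For $0<k\le b$, the law $-kx$ has cost $px^2$, where

$$p=1+\frac{(k-1)^2}{2k}. \tag{13}$$

For $k=1$ the Hamiltonian is $(y+a)^2$, so $-x$ is optimal by (11). For constant $\mu$, the Q-function of the law $-kx$ is

$$\int_0^h\big[(x+\mu t)^2+\mu^2\big]dt+p(x+\mu h)^2.$$

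It is minimized at $\mu=-g(p)x$, where

$$g(p)=\frac{p+h/2}{1+ph+h^2/3}.$$

Since $0<hg(p)<3/2$, this action respects both constraints. The algorithm therefore generates the gains $k_{i+1}=g(p_i)$, with $k_0=p_0=1$. Moreover, $Q^{(i)}(1,0)=h+p_i$ and $Q^*(1,0)=h+1$.

As $k_1=g(1)<1$, we have $p_1>1$, and hence $Q^{(1)}(1,0)>Q^{(0)}(1,0)$. By (13), either of the two asserted convergences would force both $p_i\to1$ and $k_i\to1$. But $p_i\to1$ implies $k_{i+1}\to g(1)<1$, a contradiction. $\square$

**Remark 4.** At $p=1$, the Hamiltonian is minimized by $-x$ and the Q-function by $-g(1)x$. The identification of these minimizers in [2, Theorem 1] thus fails for every $h>0$. Policy iteration by Hamiltonian minimization [10], [11] is a different algorithm, and no claim about it is made here. $\square$

## VI. Conclusions

The convergence of PIQL and VIQL has been derived from the improvement inequality (7) and the lower bound (8) on the cost of one interval. A single induction combines them into the uniform estimate (10), without differentiability of the iterates or any optimality equation. The policies then converge by compactness. The result holds for held actions and for free actions, whereas minimizing over constants and evaluating in continuous feedback can destroy both monotonicity and convergence to the optimum.
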